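\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theoremp}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problem}{Problem}
\newtheorem{definition}{Definition}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\tr}{tr}

\title{Exact fractional Helly theorems for ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $d\ge2$, and suppose that a positive fraction of the $k$-tuples of a finite family of convex sets in $\rr^d$ have an ellipsoid of volume one in their intersection. We prove that this always forces a single ellipsoid of volume one to lie in a positive fraction of the sets if and only if $k\ge\binom{d+1}{2}+1$. The threshold is $\binom d2+2$ for ellipsoids centered at the origin, and $2d$ for axis-parallel ellipsoids. We also show that the $(p,q)$ theorem for ellipsoids, with no loss of volume, holds for $q\ge\binom{d+1}{2}+1$ and, if $d\ge3$, fails for $q\le\binom d2$.
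\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The fractional Helly theorem of Katchalski and Liu says that \textit{if a positive fraction of the $(d+1)$-tuples of a finite family of convex sets in $\rr^d$ intersect, then some point lies in a positive fraction of the sets} \cite{KL79}. It is the main ingredient of the $(p,q)$ theorem of Alon and Kleitman \cite{AK92}. Quantitative versions of these results, in the spirit of B\'ar\'any, Katchalski, and Pach \cite{BKP82}, ask for intersections of large volume. Usually the volume in the conclusion is smaller than the volume in the hypothesis.

Sarkar, Xue, and Sober\'on \cite{SXS21} showed that the loss can be avoided if the volume is witnessed by sets of a prescribed kind, such as ellipsoids. They call the resulting theorems \textit{exact}.

\begin{definition}
A family of convex sets in $\rr^d$ is \emph{good} if its intersection contains an ellipsoid of volume one. The \emph{fractional Helly number for ellipsoids} is the least positive integer $k$ with the following property. For every $\alpha>0$ there is a $\beta=\beta(\alpha,d)>0$ such that every family of $N\ge k$ convex sets with at least $\alpha\binom Nk$ good subfamilies of size $k$ has a good subfamily of size at least $\beta N$.
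\end{definition}

The ordinary Helly number for being good is exactly $d(d+3)/2$ \cite{DFN21,SXS21}. Combining the colorful version of this fact with a theorem of Holmsen \cite{Hol20}, Sarkar, Xue, and Sober\'on proved that the fractional Helly number is at most $d(d+3)/2$. They also gave an exact $(p,q)$ theorem. Jung and Nasz\'odi \cite{JN22} gave direct proofs of both results, with $\beta$ linear in $\alpha$ and with $q\ge d(d+3)/2$.

Later work reduced the size of the subfamilies by giving up exactness. Jung and Nasz\'odi reached $3d+1$, and the optimal size for a theorem with loss turned out to be $d+1$.

\begin{theoremp}[Frankl, Jung, Tomon 2024 {\cite[Theorem 1.2]{FJT24}}]
There are positive numbers $v(d)$ and $\beta(\alpha,d)$ with the following property. If at least $\alpha\binom N{d+1}$ of the $(d+1)$-tuples of a family of $N\ge d+1$ convex sets in $\rr^d$ have an intersection of volume at least one, then some $\beta N$ of the sets have an intersection of volume at least $v(d)$.
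\end{theoremp}

For the exact problem, the only bounds we know of in the literature are the upper bound $d(d+3)/2$ and the lower bound $d+1$, which comes from thickened hyperplanes. Either could have been the truth. For instance, convex lattice sets have Helly number $2^d$ and fractional Helly number $d+1$ \cite{BM03}. Our main result shows that the answer lies strictly between the two.

\begin{theorem}[Fractional Helly for ellipsoids]\label{thm-main}
For $d\ge2$, the fractional Helly number for ellipsoids in $\rr^d$ is $\binom{d+1}2+1$.
\end{theorem}

Thus the size of the subfamilies in the theorem of Sarkar, Xue, and Sober\'on can be lowered by $d-1$, and by no more. In the plane, the Helly number is five, the fractional Helly number is four, and three sets suffice only if some volume is lost.

The lower bound comes from convex bodies that behave like the hyperplanes of a grid in dimension $\binom{d+1}2$.

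\begin{theorem}[Grids of convex bodies]\label{thm-grid}
Let $d\ge2$ and $m\ge1$. There are $\binom{d+1}2$ families of $m$ convex bodies in $\rr^d$, considered as color classes, such that every choice of one body of each color is good, and no two bodies of the same color form a good pair. All the bodies can be taken arbitrarily close, in the Hausdorff metric, to one ball of volume one.
\end{theorem}

Two restricted classes of witnesses are also studied in \cite{SXS21}: ellipsoids centered at the origin and axis-parallel ellipsoids. Their Helly theorems use subfamilies of size $\binom{d+1}2$ and $2d$, respectively. We define good families and fractional Helly numbers for these classes by requiring the ellipsoid of volume one to belong to the class.

\begin{theorem}[Restricted witnesses]\label{thm-restricted}
For $d\ge2$, the fractional Helly number is $\binom d2+2$ for ellipsoids centered at the origin, and $2d$ for axis-parallel ellipsoids.
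\end{theorem}

A grid does not rule out a $(p,q)$ theorem, since we may choose all $p$ sets of the same color. For that purpose we imitate hyperplanes in general position. In the next two statements all ellipsoids are allowed as witnesses.

\begin{theorem}[Convex bodies in general position]\label{thm-generic}
Let $d\ge3$, $1\le q\le\binom d2$, and $N>q$. There are $N$ convex bodies in $\rr^d$ such that every subfamily of size $q$ is good and no subfamily of size $q+1$ is good.
\end{theorem}

\begin{corollary}[Exact $(p,q)$ theorem]\label{cor-pq}
Let $d\ge2$ and $p\ge q\ge\binom{d+1}2+1$. There is a number $c(p,d)$ with the following property. Let $\F$ be a finite family of convex sets in $\rr^d$, each containing an ellipsoid of volume one, in which every $p$ sets include a good subfamily of size $q$. Then there is a list of at most $c(p,d)$ ellipsoids of volume one such that each set of $\F$ contains one of them. If $d\ge3$ and $q\le\binom d2$, there is no such number for any $p\ge q$.
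\end{corollary}

Hence the least $q$ for which an exact $(p,q)$ theorem holds is $d^2/2+O(d)$. With a loss of volume, it is $d+1$ \cite{FJT24}.

The three fractional Helly numbers have the same form $n-\kappa+2$, where $n$ is the dimension of the space of witnesses and $\kappa$ is $d+1$, $d$, or $2$. For arbitrary ellipsoids, $n$ is the number of contact points of a typical convex body with its John ellipsoid \cite{Gru88}, and $\kappa$ is the least possible number of contact points. The proofs have two parts.

\begin{itemize}
\item \textbf{Lower bounds.} To first order, an ellipsoid close to a ball is a quadratic function on the sphere, and a convex hull is a pointwise maximum. Under such a maximum, the values of a function of mean zero can be forced at the points of a John decomposition. Its derivatives at those points can then be forced too, and they supply quadratically many independent directions.
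\item \textbf{Upper bounds.} We prove a fractional Helly theorem for $k$-tuples of convex sets in any dimension, which finds $(k-1)$-dimensional discs of the same size near one point. For $k=n-\kappa+2$, a disc of this dimension in the space of inscribed ellipsoids allows too few fixed contact points for a John decomposition. This lets us thicken the discs to balls, which must overlap.
\end{itemize}

We set up the spaces of ellipsoids in Section \ref{sec-spaces}. The lower bounds are in Section \ref{sec-lower}, the upper bounds are in Section \ref{sec-upper}, and Section \ref{sec-remarks} has open problems.

\section{Spaces of ellipsoids}\label{sec-spaces}

Throughout, $d\ge2$, $[N]=\{1,\dots,N\}$, and families may have repeated members. Let $B$ be the Euclidean unit ball. After a dilation, we may normalize volume so that $B$ has volume one.

We use the parametrization of \cite{Gru08,SXS21}. To each class of witnesses we assign a Euclidean space $\V$ of pairs $(a,A)$, with $a\in\rr^d$ and $A$ a symmetric $d\times d$ matrix, and three integers.
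\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l|c|c|c}
\text{class}&\V&n=\dim\V&\kappa&k=n-\kappa+2\\\hline
\text{general}&\text{all pairs}&d(d+3)/2&d+1&\binom{d+1}2+1\\
\text{centered}&a=0&\binom{d+1}2&d&\binom d2+2\\
\text{axis-parallel}&A\text{ diagonal}&2d&2&2d
\end{array}
\]
Theorems \ref{thm-main} and \ref{thm-restricted} say that the fractional Helly number is $k$ in each row.

Let $\Omega\subset\V$ be the open set where $A$ is positive definite. The map $z=(a,A)\mapsto a+AB$ is a bijection from $\Omega$ to the ellipsoids of the class. The ellipsoid $a+AB$ has volume $\det A$ and support function
\[
h_z(u)=\langle a,u\rangle+|Au|.
\]
For a convex set $K\subset\rr^d$, let
\[
S(K)=\{(a,A)\in\Omega:\ a+AB\subset K,\ \det A\ge1\}.
\]
This set is convex, because $a+Ay$ is linear in $(a,A)$ for each $y\in B$ and $\log\det$ is concave. It is compact if $K$ is compact. An ellipsoid can be shrunk about its center, so a family is good if and only if the corresponding sets $S(K)$ have a common point.

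Let $\Q$ be the space of functions
\[
f(u)=\langle b,u\rangle+\langle u,Cu\rangle,\qquad(b,C)\in\V,
\]
on the sphere $S^{d-1}$. The odd and even parts of $f$ determine $b$ and $C$, so $\dim\Q=n$. We write $\nabla f(u)=b+2Cu$. The space $\Q$ contains the constants, and the mean of $f$ over the sphere is $\tr C/d$. Let $\W\subset\Q$ be the subspace of functions with mean zero.

\section{Lower bounds}\label{sec-lower}

\subsection{Ellipsoids close to a ball}

Fix any of the three classes. The \emph{envelope} of a non-empty finite set $X\subset\W$ is
\[
\env X=\Big\{f\in\W:\ f(u)\le\max_{g\in X}g(u)\text{ for all }u\in S^{d-1}\Big\}.
\]
The next lemma lets us work with envelopes in place of convex bodies.

\begin{lemma}\label{lem-linear}
Let $X_1,\dots,X_N\subset\W$ be non-empty finite sets. There are convex bodies $K_1,\dots,K_N$, arbitrarily close to $B$, such that for every non-empty $I\subset[N]$:
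\begin{enumerate}
\item if $\bigcap_{i\in I}X_i\ne\emptyset$, then $\{K_i:i\in I\}$ is good;
\item if $\bigcap_{i\in I}\env X_i=\emptyset$, then $\{K_i:i\in I\}$ is not good.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\delta>0$ and $f\in\W$ given by $(b,C)$, let $E_\delta(f)=\delta b+e^{\delta C}B$. For fixed $\delta$, these are precisely the ellipsoids of volume one in the class. On the sphere, the support function of $E_\delta(f)$ is $1+\delta f+O(\delta^2)$, uniformly for $f$ in a bounded set. Define
\[
K_i=\conv\bigcup_{g\in X_i}E_\delta(g).
\]
The support function of $K_i$ is $1+\delta\max_{g\in X_i}g+O(\delta^2)$. Thus $K_i\to B$ as $\delta\to0$, and (1) holds for all $\delta$.

Suppose that $\{K_i:i\in I\}$ is good for a sequence of values $\delta\to0$, with witnesses $E_\delta(f_\delta)$. These lie in $(1+O(\delta))B$, so their semi-axes are at most $1+O(\delta)$. The product of the semi-axes is one, so each is also at least $1-O(\delta)$. It follows that the centers have norm $O(\delta)$. Therefore the functions $f_\delta$ are bounded. Comparing support functions gives $f_\delta\le\max_{g\in X_i}g+O(\delta)$ for $i\in I$, so any limit point of the $f_\delta$ lies in $\bigcap_{i\in I}\env X_i$. There are finitely many sets $I$, so (2) holds for all sufficiently small $\delta$.
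\end{proof}

We call a probability measure $\mu$ on $S^{d-1}$ \emph{balanced} if $\int f\,d\mu=0$ for all $f\in\W$. For general ellipsoids these are John's conditions $\int u\,d\mu=0$ and $\int u\otimes u\,d\mu=\frac1d\mathrm{Id}$ (see \cite{Bal97}). A \emph{slope} at a point $s\in S^{d-1}$ is a linear functional $f\mapsto\langle\nabla f(s),t\rangle$ with $t\perp s$.

\begin{lemma}\label{lem-pin}
Let $Z$ be the support of a balanced measure $\mu$. Suppose that the functions of a non-empty finite set $X\subset\W$ agree on $Z$, and let $f\in\env X$. Then $f$ agrees with them on $Z$. If moreover $\ell$ is a slope at a point of $Z$ that takes a constant value $c$ on $X$, then $\ell(f)=c$.
\end{lemma}

\begin{proof}
For $g\in X$, the continuous function $g-f$ is non-negative on $Z$ and has $\mu$-integral zero. Hence it vanishes on $Z$.

Let $\ell$ be given by $s\in Z$ and $t\perp s$. We may assume that $|t|=1$. Put $u(\theta)=s\cos\theta+t\sin\theta$. Each $g\in X$ satisfies $g(u(\theta))=f(s)+c\theta+O(\theta^2)$, so
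\[
f(s)+\ell(f)\theta+O(\theta^2)=f(u(\theta))\le f(s)+c\theta+O(\theta^2).
\]
This holds for both signs of $\theta$, which gives $\ell(f)=c$.
\end{proof}

We will count independent slopes with the following observation.

\begin{lemma}\label{lem-singular}
Suppose that $f\in\Q$ and all its slopes vanish at every point of a non-empty set $Y\subset S^{d-1}$. Then there is a $\lambda\in\rr$ such that $\nabla f(u)=\lambda u$ for all $u$ in the affine hull of $Y$.
\end{lemma}

\begin{proof}
For each $s\in Y$ we have $\nabla f(s)=\lambda_ss$ for some $\lambda_s$. Since $f$ is quadratic, distinct $s,s'\in Y$ satisfy
\[
0=2\big(f(s)-f(s')\big)=\langle\nabla f(s)+\nabla f(s'),s-s'\rangle=(\lambda_s-\lambda_{s'})(1-\langle s,s'\rangle).
\]
So the $\lambda_s$ have a common value $\lambda$, and the affine map $u\mapsto\nabla f(u)-\lambda u$ vanishes on $Y$.
\end{proof}

For $Z\subset S^{d-1}$, let $\W_Z$ be the space of functions in $\W$ that vanish on $Z$.

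\subsection{Grids}

Theorem \ref{thm-grid} is the case of general ellipsoids in the following result.

\begin{theorem}\label{thm-grid-all}
For each of the three classes and each $m\ge1$, there are $k-1$ color classes of $m$ convex bodies, all arbitrarily close to $B$, such that every choice of one body of each color is good and no pair of the same color is good. In particular, the fractional Helly number is at least $k$.
\end{theorem}

\begin{proof}
We choose a set $Z\subset S^{d-1}$ of $\kappa$ points. In the general case, $Z$ is the vertex set of a regular simplex. In the centered case, it is the standard basis. In the axis-parallel case, it is $\{\pm d^{-1/2}(1,\dots,1)\}$. In each case the uniform measure on $Z$ is balanced. This is a linear relation among the $\kappa$ values of a function of $\W$ on $Z$, so
\[
\dim\W_Z\ge(n-1)-(\kappa-1)=k-2.
\]

Suppose that all slopes of $f\in\W_Z$ at points of $Z$ vanish. By Lemma \ref{lem-singular}, $b+2Cu=\lambda u$ on the affine hull of $Z$. In each of the three cases, this and $(b,C)\in\V$ give $b=0$ and $2C=\lambda\,\mathrm{Id}$. As $\tr C=0$, we get $f=0$. Thus the slopes at points of $Z$ span the dual of $\W_Z$. Choose such slopes $\ell_1,\dots,\ell_{k-2}$ and functions $g_1,\dots,g_{k-2}\in\W_Z$ with $\ell_i(g_i)=1$ and $\ell_i(g_j)=0$ for $i\ne j$.

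Choose also $g\in\W\setminus\W_Z$. We can take $g(u)=u_1^2-u_2^2$ in the centered case, and $g(u)=\langle s,u\rangle$ with $s\in Z$ otherwise. For $\eta\ge0$, $x\in[m]^{k-1}$, $i\in[k-1]$, and $j\in[m]$, let
\[
f_x=x_1g_1+\dots+x_{k-2}g_{k-2}+\eta\,x_{k-1}g,\qquad X_{i,j}=\{f_x:x_i=j\}.
\]
The sets $X_{1,x_1},\dots,X_{k-1,x_{k-1}}$ all contain $f_x$. We claim that, for small $\eta>0$ and each $i$, the envelopes of $X_{i,1},\dots,X_{i,m}$ are pairwise disjoint.

Consider $i=k-1$. The functions of $X_{k-1,j}$ agree with $\eta jg$ on $Z$. By Lemma \ref{lem-pin}, so do the functions in its envelope. This proves the claim for every $\eta>0$.

Consider $i\le k-2$. If $\eta=0$, Lemma \ref{lem-pin} shows that $\ell_i=j$ on $\env X_{i,j}$, so the envelopes are disjoint. For $\eta\le1$, the functions in the envelopes have mean zero and a common upper bound. They are therefore bounded in $L^1$, and $\W$ has finite dimension. If two envelopes met for a sequence $\eta\to0$, a limit of common points would lie in both envelopes for $\eta=0$. This proves the claim, and Lemma \ref{lem-linear} gives the bodies.

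Finally, let $1\le j\le k-1$. Our family has $N=(k-1)m$ members and at least $m^j\ge k^{-k}\binom Nj$ good subfamilies of size $j$. It has no good subfamily of size $k$. Since $m$ is arbitrary, the fractional Helly number is not $j$.
\end{proof}

\subsection{Hyperplanes in general position}

We now work with general ellipsoids. The slopes at one point span at most $d-1$ dimensions, so a fixed finite set $Z$ cannot provide many slopes in general position in a large space. We replace a face of the simplex by a curve.

\begin{proof}[Proof of Theorem \ref{thm-generic}]
Write $d=2l+c$ with $l\ge1$ and $c\in\{1,2\}$. Let $s_0,\dots,s_d\in S^{d-1}$ be the vertices of a regular simplex, with barycentric coordinates $y_0,\dots,y_d$. Let $\Lambda$ be the affine hull of $s_c,\dots,s_d$, which has dimension $2l$. It meets $S^{d-1}$ in a sphere of some radius $\rho$, whose center $o$ is the centroid of $s_c,\dots,s_d$. In orthonormal coordinates on $\Lambda-o$, consider the curve
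\[
\sigma(\theta)=o+\frac{\rho}{\sqrt l}(\cos\theta,\sin\theta,\dots,\cos l\theta,\sin l\theta).
\]
It lies on $S^{d-1}$ and its affine hull is $\Lambda$.

The uniform distributions on $\sigma$ and on $\{s_c,\dots,s_d\}$ both have mean $o$ and covariance $\rho^2/(2l)$ times the identity of $\Lambda-o$. Hence the uniform measure on the simplex's vertices stays balanced when we spread the mass of $s_c,\dots,s_d$ uniformly over $\sigma$. The support of the new measure is $Z=\sigma(\rr)\cup\{s_0,\dots,s_{c-1}\}$.

For $f\in\Q$, the function $f\circ\sigma$ is a trigonometric polynomial of degree at most $2l$. So vanishing on $Z$ imposes at most $4l+1+c$ linear conditions on $f$. The integral of $f$ against a balanced measure equals its mean, so these conditions imply $f\in\W$. Thus
\[
\dim\W_Z\ge n-4l-1-c.
\]

Suppose that all slopes of $f\in\W_Z$ along $\sigma$ vanish, and take $\lambda$ from Lemma \ref{lem-singular}. The polynomial $P(u)=f(u)-\frac\lambda2(|u|^2-1)$ has gradient zero on $\Lambda$. It vanishes on $\sigma$, and hence on $\Lambda$. As its degree is at most two, it is a quadratic form in $y_0,\dots,y_{c-1}$. It also vanishes at $s_0,\dots,s_{c-1}$. So $P=0$ if $c=1$, and $P$ is a multiple of $y_0y_1$ if $c=2$. Since $f=P$ on the sphere, such functions $f$ form a space of dimension at most $c-1$. Therefore the slopes along $\sigma$ span a subspace $\mathcal L$ of the dual of $\W_Z$ of dimension
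\[
q_0\ge n-4l-2c=n-2d=\binom d2.
\]

We first construct the bodies for $q=q_0$. The slopes along $\sigma$ are the values of the real analytic map from $\rr\times\rr^d$ to $\mathcal L$ given by
\[
(\theta,v)\mapsto\Big(f\mapsto\big\langle\nabla f(\sigma(\theta)),\,v-\langle v,\sigma(\theta)\rangle\sigma(\theta)\big\rangle\Big).
\]
Its image spans $\mathcal L$, so the preimage of each proper subspace has measure zero. We can therefore choose slopes $\ell_1,\dots,\ell_N$ along $\sigma$, one at a time, so that every $q_0$ of them form a basis of $\mathcal L$. For generic $t_1,\dots,t_N\in\rr$, every $q_0$ of the hyperplanes
\[
H_i=\{f\in\W_Z:\ell_i(f)=t_i\}
\]
have a common point, and no $q_0+1$ of them do.

For each $I\subset[N]$ of size $q_0$, choose $f_I\in\bigcap_{i\in I}H_i$. Let $X_i=\{f_I:i\in I\}$. Every $q_0$ of the sets $X_i$ intersect, and $\env X_i\subset H_i$ by Lemma \ref{lem-pin}. Lemma \ref{lem-linear} gives the required bodies.

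For $q<q_0$, construct $N+q_0-q$ bodies as above, and intersect each of the first $N$ with all of the last $q_0-q$.
\end{proof}

\section{Upper bounds}\label{sec-upper}

\subsection{A fractional Helly theorem for discs}

In this subsection $k$ and $n$ are arbitrary positive integers. A \emph{$j$-disc} is a closed Euclidean ball in a $j$-dimensional affine subspace. For every $j$, we regard a point as a $j$-disc of radius zero. A $0$-disc of any radius is a point. For a ball or cube $U$, we write $2U$ for its concentric dilate by a factor of two.

\begin{theorem}[Fractional Helly for discs]\label{thm-discs}
For every $\alpha\in(0,1]$ there is a $\gamma=\gamma(\alpha,k,n)\in(0,1]$ with the following property. Let $C_1,\dots,C_N$ be bounded convex sets in $\rr^n$ such that $C_{x_1}\cap\dots\cap C_{x_k}\ne\emptyset$ for at least $\alpha N^k$ tuples $x\in[N]^k$. Then there is a closed ball $U$ of some radius $r\ge0$ such that at least $\gamma N$ of the sets $C_i\cap U$ contain a $(k-1)$-disc of radius $\gamma r$.
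\end{theorem}

For $k=n+1$, comparing volumes recovers the classical fractional Helly theorem. Other consequences of having intersecting tuples smaller than the dimension were recently studied by Holmsen and Hubard \cite{HH26}. Our proof passes to a hyperplane that meets many $(k-1)$-fold intersections, an idea used for colorful families by Mart\'inez-Sandoval, Rold\'an-Pensado, and Rubin \cite{MRR20}. To control the scale, we find the hyperplane with a variant of the quorum clustering of Carmi et al.\ \cite{CDHKS05}.

\begin{proof}
We use induction on $k$. For $k=1$, take a ball that contains all the sets. Let $k\ge2$, and put $\eta=(\alpha/(4\cdot3^n))^k$. For each intersecting tuple $x$, choose a point $z_x$ in its intersection. If some point is chosen for at least $\eta N^k$ tuples, then it lies in at least $\eta^{1/k}N$ sets and we take $r=0$. Assume that this is not the case.

\textbf{Clustering.} Starting with all intersecting tuples, repeat the following step for $j=1,2,\dots$ while at least $\eta N^k$ tuples remain. Let $Q_j$ be a smallest closed axis-parallel cube that contains $z_x$ for at least $\eta N^k$ remaining tuples $x$. Let $G_j$ be the set of remaining tuples with $z_x\in Q_j$. Then delete all tuples with $z_x\in2Q_j$.

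The cube $Q_j$ has positive side, and $2Q_j$ is covered by $3^n$ cubes smaller than $Q_j$. So each step deletes at most $3^n\eta N^k$ tuples. At least $\alpha N^k/2$ tuples are deleted in total, so the number $M$ of steps satisfies
\[
\frac{\alpha}{2\cdot3^n\eta}\le M\le\frac1\eta.
\]
In particular, $M\eta^{1-1/k}\ge2$.

\textbf{Finding a hyperplane.} A \emph{line} of $[N]^k$ is obtained by fixing all entries but one. There are $kN^{k-1}$ lines. By the Loomis--Whitney inequality \cite{LW49}, the product of the sizes of the $k$ coordinate projections of $G_j$ to $[N]^{k-1}$ is at least $|G_j|^{k-1}$. By the inequality of arithmetic and geometric means, $G_j$ meets at least $k\eta^{1-1/k}N^{k-1}$ lines. Thus there are at least $2kN^{k-1}$ pairs formed by a line and a group $G_j$ that it meets. For each line, discard the pair with the largest $j$, if there is one. At least $kN^{k-1}$ pairs are left. Hence, for some $j$, at least $\eta N^{k-1}$ parallel lines meet both $G_j$ and a later group.

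Write $Q=Q_j$. If $y\in[N]^{k-1}$ lists the fixed entries of one of these lines, then $C_{y_1}\cap\dots\cap C_{y_{k-1}}$ contains a segment from a point of $Q$ to a point outside $2Q$. For at least $\eta N^{k-1}/(2n)$ tuples $y$, this segment leaves $2Q$ through the same facet $F$. Let $H$ be the hyperplane containing the corresponding facet of $Q$. Each of these segments meets both $F$ and $H\cap2Q$. If $\Delta$ is the diameter of $2Q$, then every point of $F$ is at distance $\Delta/(4\sqrt n)$ from $H$.

\textbf{Induction.} Let $C_i'=C_i\cap H\cap2Q$ if $C_i$ meets $F$, and let $C_i'=\emptyset$ otherwise. Apply the induction hypothesis to these sets, with $\gamma'=\gamma(\eta/(2n),k-1,n)$. We get a ball $U'$ of radius $r'$ and, for at least $\gamma'N$ indices $i$, a $(k-2)$-disc $D_i\subset C_i'\cap U'$ of radius $\gamma'r'$. If $r'=0$ we are done. We may also assume that $r'\le\Delta$, since otherwise we can replace $U'$ by a ball of radius $\Delta$ containing $2Q$ and shrink the discs.

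Let $c_i$ be the center of $D_i$, and choose $v_i\in C_i\cap F$. The point $w_i=c_i+(r'/\Delta)(v_i-c_i)$ lies in $C_i$. It is within distance $r'$ of $c_i$, and at distance $r'/(4\sqrt n)$ from the hyperplane $H\supset D_i$. The cone $\conv(D_i\cup\{w_i\})$ lies in $C_i\cap2U'$. After scaling by $1/r'$, its base has radius $\gamma'$, its height is at least $1/(4\sqrt n)$, and its apex is within distance one of the center of the base. So the cone contains a $(k-1)$-disc of radius $\gamma''r'$, where $\gamma''>0$ depends only on $\gamma'$, $k$, and $n$. Taking $U=2U'$ completes the proof.
\end{proof}

\subsection{From discs to balls}

We return to the values of $n$ and $k$ in Section \ref{sec-spaces}. The next lemma is the step that dictates the value of $k$.

\begin{lemma}\label{lem-thick}
Consider general or centered ellipsoids. For every $R\ge1$ there is a $c=c(R,d)>0$ with the following property. Let $K\subset RB$ be compact and convex, and suppose that $S(K)$ contains a $(k-1)$-disc with center $z$ and radius $\rho>0$. Then $S(K)$ contains an $n$-dimensional ball of radius $c\rho$, all of whose points are within distance $\rho$ of $z$.
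\end{lemma}

\begin{proof}
Suppose that for each $m$ the statement fails with $c=1/m$, for a set $K_m$ and a disc with center $z_m$ and radius $\rho_m$. Let $T_m\subset\V$ be the linear subspace parallel to this disc. The discs lie in the compact set $S(RB)\subset\Omega$. Thus the radii $\rho_m$ are bounded, and along a subsequence $z_m\to z=(a,A)\in\Omega$ and $T_m\to T$, where $\dim T=k-1$.

At $z$, the derivatives of the support function and of $\log\det$ in the direction $w=(b,C)\in\V$ are
\[
L_w(u)=\langle b,u\rangle+\frac{\langle Au,Cu\rangle}{|Au|},\qquad\tau(w)=\tr(A^{-1}C).
\]
For $u\in S^{d-1}$, let $\Phi(u)=\max\{L_v(u):v\in T,\ |v|\le1\}$. This function is continuous and non-negative. Its zeros are the common zeros of the functions $L_v$, $v\in T$. We claim that some $w\in\V$ satisfies
\begin{equation}\label{eq-direction}
\tau(w)>0\qquad\text{and}\qquad L_w(u)<\Phi(u)\ \text{ for all }u\in S^{d-1}.
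\end{equation}

Make the change of variable $\nu=Au/|Au|$ on the sphere. Then $L_w(u)=|Au|f_w(\nu)$, where
\[
f_w(\nu)=\langle A^{-1}b,\nu\rangle+\big\langle\nu,\tfrac12(A^{-1}C+CA^{-1})\nu\big\rangle.
\]
Writing $C$ in an eigenbasis of $A$ shows that $w\mapsto f_w$ is an isomorphism from $\V$ to $\Q$. The mean of $f_w$ is $\tau(w)/d$.

Let $Y\subset S^{d-1}$ be the set of common zeros of the functions $f_v$, $v\in T$. These functions form a subspace of $\Q$ of codimension $n-(k-1)=\kappa-1$. So the evaluations at any $\kappa$ points of $Y$ are linearly dependent on $\Q$. In the general case $\Q$ contains all affine functions, so $Y$ does not contain $d+1$ affinely independent points. In the centered case $\Q$ contains the squares of all linear functions, so $Y$ does not contain $d$ linearly independent points. Therefore some non-constant affine function $g$ vanishes on $Y$, and in the centered case we can take $g$ linear.

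For small $\eta>0$, the function $g^2-\eta$ belongs to $\Q$, has positive mean, and is negative on $Y$. Write it as $f_{w_0}$. Then $\tau(w_0)>0$, and $L_{w_0}$ is negative at the zeros of $\Phi$. So $\Phi$ is bounded away from zero on the compact set $\{u\in S^{d-1}:L_{w_0}(u)\ge0\}$. A small positive multiple $w$ of $w_0$ now satisfies \eqref{eq-direction}.

By compactness, there is an $\varepsilon>0$ such that $\tau(w')\ge\varepsilon$ and $L_{w'}\le\Phi-\varepsilon$ whenever $|w'-w|\le\varepsilon$. Put $t_m=\rho_m/\sqrt m$, which tends to zero. Since $h_z(u)$ is smooth on $\Omega\times S^{d-1}$, we have, uniformly in $u\in S^{d-1}$ and in these $w'$,
\begin{align*}
h_{z_m+t_mw'}(u)&=h_{z_m}(u)+t_m\big(L_{w'}(u)+o(1)\big),\\
\max_{v\in T_m,\ |v|\le1}h_{z_m+t_mv}(u)&=h_{z_m}(u)+t_m\big(\Phi(u)+o(1)\big).
\end{align*}
The second quantity is at most the support function of $K_m$. So, for large $m$, the ellipsoid given by $z_m+t_mw'$ lies in $K_m$. The logarithm of its volume is at least $t_m(\tau(w')+o(1))>0$. Hence $S(K_m)$ contains the ball with center $z_m+t_mw$ and radius $\varepsilon t_m$. For large $m$ we have $\varepsilon t_m\ge\rho_m/m$ and $(|w|+\varepsilon)t_m\le\rho_m$, a contradiction.
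\end{proof}

\subsection{Reduction to a bounded region}

Lemma \ref{lem-thick} requires the sets to lie in a ball of bounded radius. We arrange this with the theorem of Frankl, Jung, and Tomon. We only apply it to intersections so large that its loss of volume is harmless.

\begin{lemma}\label{lem-bounded}
Consider general ellipsoids with $d\ge2$, or centered ellipsoids with $d\ge3$. There is an $R=R(d)$, and for every $\alpha>0$ there are $\alpha_1,\beta_1>0$, with the following property. Let $K_1,\dots,K_N$ be compact convex sets, $N\ge k$, with at least $\alpha\binom Nk$ good subfamilies of size $k$. Then at least one of the following holds.
\begin{enumerate}
\item There is a good subfamily of size at least $\beta_1N$.
\item After a volume-preserving affine map, which is linear in the centered case, the family $K_{x_1}\cap RB,\dots,K_{x_k}\cap RB$ is good for at least $\alpha_1N^k$ tuples $x\in[N]^k$.
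\end{enumerate}
\end{lemma}

\begin{proof}
The assumptions on $d$ give $k-1\ge d+1$. In the centered case, replace each $K_i$ by $K_i\cap(-K_i)$, which does not change the good subfamilies. Put $V=d^d/v(d)$ and $\eta=\alpha/(3k)$. Call a set $J\subset[N]$ \emph{large} if $\bigcap_{i\in J}K_i$ has volume at least $V$.

Suppose that at least an $\eta$ fraction of the $(k-1)$-sets are large. Then at least an $\eta$ fraction of the $(d+1)$-sets are large. By the Frankl--Jung--Tomon theorem, after scaling, some $\beta_1N$ of the sets have an intersection of volume at least $d^d$. By John's theorem \cite{Bal97}, the largest ellipsoid in this intersection has volume at least one. It is unique, so it is centered at the origin if the sets are symmetric. Thus (1) holds.

Suppose now that less than an $\eta$ fraction of the $(k-1)$-sets are large. Start with the good $k$-sets, and delete those that contain a large $(k-1)$-set. Then, while some $(k-1)$-set lies in at least one but fewer than $\eta(N-k+1)$ remaining $k$-sets, delete all the $k$-sets that contain it. Each of these two stages deletes at most
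\[
\eta(N-k+1)\binom N{k-1}=\frac\alpha3\binom Nk
\]
sets. So some $k$-set $I_0$ remains.

For each remaining $k$-set $I$, fix a witness $\phi_I(B)$, where $\phi_I$ is a volume-preserving affine map, linear in the centered case. Applying $\phi_{I_0}^{-1}$ to all the sets, we may assume that $\phi_{I_0}$ is the identity. A convex set that contains $B$ and has volume less than $V$ lies in $R_0B$, for some $R_0=R_0(d)\ge1$. If two remaining sets $I,I'$ share a $(k-1)$-set, that set is not large, and so
\[
\phi_I^{-1}\phi_{I'}(B)\subset R_0B.
\]
An affine map $\psi$ with $\psi(B)\subset R_0B$ satisfies $\psi(\lambda B)\subset\lambda R_0B$ for $\lambda\ge1$, because $\psi(\lambda y)=\frac{\lambda+1}2\psi(y)-\frac{\lambda-1}2\psi(-y)$.

Order $I_0$, and replace its $k$ entries one at a time so that the underlying set is always a remaining $k$-set. An entry may be replaced by itself. Each step has at least $\eta(N-k+1)\ge\eta N/k$ choices, so we reach at least $(\eta/k)^kN^k$ different tuples. Composing the $k$ maps $\phi_I^{-1}\phi_{I'}$ along the way shows that the witness of each of these tuples lies in $R_0^kB$. Thus (2) holds with $R=R_0^k$.
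\end{proof}

\subsection{Proofs of the fractional Helly and \texorpdfstring{$(p,q)$}{(p,q)} theorems}

\begin{proof}[Proof of Theorems \ref{thm-main} and \ref{thm-restricted}]
The lower bounds are in Theorem \ref{thm-grid-all}. For the upper bounds, let $K_1,\dots,K_N$ have at least $\alpha\binom Nk$ good subfamilies of size $k$. Choose a witness for each such subfamily, and replace each $K_i$ by the convex hull of the chosen witnesses that it contains. We may thus assume that the sets are compact, though possibly empty.

\textbf{General ellipsoids, and centered ellipsoids with $d\ge3$.} We may assume that alternative (2) of Lemma \ref{lem-bounded} holds. Apply Theorem \ref{thm-discs} to the sets $C_i=S(K_i\cap RB)$ in $\V$, with $\gamma=\gamma(\alpha_1,k,n)$. We get a ball $U$ of radius $r$. If $r=0$, then at least $\gamma N$ of the $C_i$ share a point. If $r>0$, Lemma \ref{lem-thick} shows that at least $\gamma N$ of the $C_i$ contain an $n$-dimensional ball of radius $c\gamma r$ inside $2U$. Comparing volumes, some point lies in at least $\gamma(c\gamma/2)^nN$ of these balls. In both cases we have a good subfamily whose size is a fraction of $N$ depending only on $\alpha$ and $d$.

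\textbf{Axis-parallel ellipsoids, and centered ellipsoids with $d=2$.} Here $k=n$, and the bound follows from the methods of \cite{SXS21}. For completeness we adapt the short argument of \cite[Section 3]{JN22}. Order $\V$ lexicographically, in linear coordinates the first of which is $\tr A$. Let $D$ be a ball containing all the $K_i$. Let $S_i$ be the compact convex set of pairs $(a,A)\in\V$ with $A$ positive semidefinite and $a+AB\subset K_i$. Then $S(K_i)=S(D)\cap S_i$.

For a good $n$-set $I$, let $z_I=(a,A)$ be the minimum of $\bigcap_{i\in I}S(K_i)$. Apply Helly's theorem to $S(D)$, the sets $S_i$ with $i\in I$, and the convex set of points smaller than $z_I$. It shows that one of the first $n+1$ sets can be omitted without changing the minimum of their intersection. The omitted set is not $S(D)$, since the smaller point $(a,0)$ lies in $S_i$ for all $i\in I$. So $z_I$ is the minimum of $\bigcap_{i\in J}S(K_i)$ for some $(n-1)$-set $J\subset I$. One set $J$ serves for at least $\alpha\binom Nn/\binom N{n-1}\ge\alpha N/n^2$ sets $I$, and its minimum lies in at least that many sets $S(K_i)$.
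\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-pq}]
We follow the method of Alon and Kleitman \cite{AK92}. Let $k=\binom{d+1}2+1$ and $p'=(p-1)(k-1)+1$. Any $p'$ members of $\F$, with repetitions allowed, include either $k$ copies of one member or $p$ different members. In both cases they include a good subfamily of size $k$. Hence, in any multiset of at least $p'$ members of $\F$, at least a $1/\binom{p'}k$ fraction of the subfamilies of size $k$ are good.

By Theorem \ref{thm-main}, there is a $\beta=\beta(p,d)>0$ such that every rational probability distribution on $\F$ gives weight at least $\beta$ to some good subfamily. By continuity and the minimax theorem, there is a probability distribution on the good subfamilies that covers each member of $\F$ with probability at least $\beta$. Choosing a witness for each good subfamily, we obtain a finitely supported probability measure on $\V$ that gives mass at least $\beta$ to every $S(K)$, $K\in\F$. The weak $\varepsilon$-net theorem \cite{ABFK92} provides a set, of size bounded in terms of $\beta$ and $\dim\V$, that meets every convex set of mass at least $\beta$. Its points in the sets $S(K)$ give the required ellipsoids, after shrinking them to volume one.

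If $d\ge3$ and $q\le\binom d2$, the families of Theorem \ref{thm-generic} satisfy the hypothesis for every $p\ge q$, and they require at least $N/q$ ellipsoids.
\end{proof}

\section{Final remarks and open problems}\label{sec-remarks}

\subsection{The threshold for the \texorpdfstring{$(p,q)$}{(p,q)} theorem}

For $d\ge3$, Corollary \ref{cor-pq} leaves $d$ values of $q$ undecided. The gap appears because vanishing on the curve in the proof of Theorem \ref{thm-generic} costs about $2d$ dimensions, while vanishing on the vertices of a simplex costs about $d$.

\begin{problem}
For which $q$ with $\binom d2<q\le\binom{d+1}2$ does the conclusion of Corollary \ref{cor-pq} hold for all $p\ge q$? Does it hold with $q=3$ in the plane?
\end{problem}

\subsection{The size of the good subfamily}

For subfamilies of size $d(d+3)/2$, one can take $\beta=2\alpha/(d(d+3))$ \cite{JN22}. Our proof of Theorem \ref{thm-main} gives a much weaker dependence on $\alpha$, and its compactness argument gives no explicit dependence on $d$.

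\begin{problem}
For subfamilies of size $\binom{d+1}2+1$, can one take $\beta=c_d\,\alpha$ for some $c_d>0$?
\end{problem}

\subsection{Other witness sets}

Exact fractional Helly theorems are also known for zonotopes with fixed directions and for certain classes of $H$-convex sets \cite{SXS21}. Our linearization uses the smoothness of the support function of an ellipsoid, so it does not apply to these classes as it stands. It would be interesting to know whether their fractional Helly numbers are also governed by the least number of contacts of a largest inscribed witness.

\end{document}
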